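\documentclass[12pt,a4paper]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\med}{\operatorname*{med}}

\begin{document}

\title{Nonparametric estimation of covariance functions:\\
an oracle inequality without remainder term}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate the covariance of a stochastic process from $N$ i.i.d.\ replications
observed at fixed points, given $M$ candidate basis expansions. The known oracle
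inequalities for this problem contain an additive term which is at least of the
order of the risk of the sample covariance. We construct a data-driven covariance
estimator whose Frobenius risk is at most $1+O((\log M/N)^{1/4})$ times the risk
of the best model, with no additive term. Four moments suffice, and the constant
depends only on upper and lower bounds for the kurtosis of linear forms of the
process. The risk ratio thus tends to one when $\log M=o(N)$. We prove that no
estimator achieves this under a weaker condition on $M$, and that selecting one of
the least squares estimators requires $\log M=o(\sqrt N)$.
\end{abstract}

\noindent\textbf{Keywords}: Covariance estimation, Model selection, Aggregation,
Oracle inequality, Heavy tails.\\
\textbf{Subject Class. MSC-2020}: 62G05, 62G20, 62H12.

\section{Introduction}

Prediction of spatial fields and principal component analysis of curves both start
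from an estimated covariance function. In functional data analysis, a common way
to obtain one is to smooth each curve on a finite basis and to take the empirical
covariance of the smoothed curves (see \cite{RS}). The result is always a
covariance function, but its quality depends on the basis. This paper determines
how many bases can be compared while losing asymptotically nothing with respect to
the best one. The process need not be Gaussian or stationary.

Let $X$ be a centered real process indexed by a set $T$. We observe independent
copies $\x_1,\dots,\x_N$ of $\x=(X(t_1),\dots,X(t_n))^T$, where the points $t_j$
are fixed. Write $\Sigma=\E\x\x^T$ and $S=N^{-1}\sum_i\x_i\x_i^T$. A model $m$ is
a finite family of functions $g_\lambda$ on $T$, with design matrix
$G_m=(g_\lambda(t_j))$. If $\Pi_m$ is the orthogonal projector onto the column
space $V_m$ of $G_m$, the least squares estimator in this model is
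$\widehat\Sigma_m=\Pi_mS\Pi_m$. For a collection $\M$ of $M\geq2$ models, set
\[
R_m=\E\|\widehat\Sigma_m-\Sigma\|^2,\qquad R_*=\min_{m\in\M}R_m ,
\]
where $\|\cdot\|$ is the Frobenius norm.

This framework is due to Bigot, Biscay, Loubes and Mu\~niz \cite{BBLM}, who
extended the method of Baraud \cite{Baraud} to it. Let $\Phi$ be the covariance
matrix of $vec(\x\x^T)$, let $D_m=\dim V_m$, and write the variance term of $R_m$
as $\delta_m^2D_m/N$. Their rule $\widehat m$ uses the penalty
$(1+\theta)\delta_m^2D_m/N$, which depends on the unknown $\Phi$. For the
quadratic risk, their main theorem (Theorem 3.3 of the 2009 preprint) states that
for $p>4$
\begin{equation}\label{old}
\E\|\widehat\Sigma_{\widehat m}-\Sigma\|^2\leq c(\theta)R_*
+\frac{C'(\theta,p)}{N}\Big(\max_m\delta_m^2\Big)\,\E\|\x\x^T\|^p
\sum_{m\in\M}\delta_m^{-p}D_m^{2-p/2}.
\end{equation}
This needs more than eight moments, and the proof gives $c(\theta)\geq18$. Biscay,
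Lescornel and Loubes \cite{BLL} made the penalty data-driven, under more than
twelve moments and with a further remainder. Under four moments, Lescornel, Loubes
and Chabriac \cite{LLC} obtained the bound $(1+A^{-1})R_*+(4+A)\tr(\Phi)/N$, for
all $A>0$, by unbiased risk estimation. Now $\tr(\Phi)/N=\E\|S-\Sigma\|^2$. Since
$\delta_m^2D_m\leq\tr(\Phi)\leq\E\|\x\x^T\|^2$, each term of the sum in
\eqref{old} also contributes at least $C'\tr(\Phi)/N$. So none of these bounds
goes below the order of the risk of the unsmoothed matrix $S$.

Better remainders are known in related Gaussian problems. In regression with noise
variance $\sigma^2$, projection estimators can be aggregated with leading constant
one and a remainder of order $\sigma^2\log M$ \cite{LB,Bellec}, and this order is
optimal \cite{Bellec}. For covariance functions of Gaussian processes observed in
white noise, Koltchinskii, Lounici and Tsybakov \cite{KLT} proved a hold-out
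inequality with leading constant $2$, whose remainder is of order
$\lambda_{\max}(\Sigma)^2\log M/N$ in our notation. Such a term can exceed $R_*$
by a factor $\log M$.

We show that, for the estimators $\widehat\Sigma_m$, this price can be avoided. We
construct a covariance estimator $\widetilde\Sigma$, with no unknown tuning
constant, such that
\begin{equation}\label{new}
\E\|\widetilde\Sigma-\Sigma\|^2\leq
\Big(1+C\Big(\frac{\log M}{N}\Big)^{1/4}\Big)R_*
\end{equation}
when $\log M\leq N/C$. Here $C$ depends only on kurtosis bounds, and not on $n$,
$\Sigma$ or the models. The reason is that the noise in $\x\x^T$ is
multiplicative: directions in which $\x$ has small variance carry little noise. We
therefore add to all the models a common space of dimension $o(N)$, spanned by a
few smoothed curves. This hardly increases their risks, and it removes most of the
noise from their differences. We also prove that the range $\log M=o(N)$ is
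optimal, and that a rule selecting among the original estimators cannot reach it.

Several ingredients are borrowed. The final weights adapt $Q$-aggregation
\cite{DRZ,Bellec} to pairwise median-of-means comparisons \cite{LM}. The pilot
space is analysed by the small-ball method \cite{KM}. Our concentration bound has
the same purpose as the uniform mean estimator of Bartl and Mendelson \cite{BM},
which is given an approximation of the $L_2$ metric of the class. That metric is
unknown here, and we use instead control variates learned by the iterative
reweighting of Clarkson \cite{Clarkson}.

Section~\ref{s:model} describes the estimator. Section~\ref{s:oracle} contains the
oracle inequality and the lower bounds. Section~\ref{s:agg} states the aggregation
and concentration results on which the upper bound rests. All proofs are in the
Appendix.

\section{Nonparametric covariance estimation with enlarged models}\label{s:model}

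\subsection{Notations and preliminary definitions}

For a subspace $V\subset\R^n$, $\Pi_V$ is the orthogonal projector onto $V$, and
$\Pi^\perp=I-\Pi$ for any projector $\Pi$. We write
$\langle A,B\rangle=\tr(A^TB)$. If $A$ is non-negative definite, $\|A\|_{(K)}$ is
the sum of its $K$ largest eigenvalues (of all of them if $K>n$). Then
$\|A\|_{(K)}\leq\sqrt K\|A\|$ and
\begin{equation}\label{kyfan}
\|A\|_{(K)}=\max\{\tr(AL):\ 0\preceq L\preceq I,\ \tr(L)\leq K\},
\end{equation}
so $\|\cdot\|_{(K)}$ is subadditive. From now on $C$ denotes an absolute constant
which may change from line to line. Ties are broken by a fixed measurable rule.

We assume that $\E\|\x\|^4<\infty$ and $\Sigma\neq0$. Let $\kappa\geq1$ and
$\gamma\geq0$ be the best constants such that
\begin{equation}\label{kurt}
(1+\gamma)(u^T\Sigma u)^2\leq\E\langle\x,u\rangle^4\leq\kappa\,(u^T\Sigma u)^2,
\qquad u\in\R^n.
\end{equation}
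The constant $\kappa$ is finite, by equivalence of norms in finite dimension. For
a Gaussian process $\kappa=3$ and $\gamma=2$. If $X$ has an expansion with
independent centered coefficients whose kurtoses lie in $[1+\gamma_0,\kappa_0]$,
then $\kappa\leq\max(3,\kappa_0)$ and $\gamma\geq\min(2,\gamma_0)$, for every
choice of the observation points.

\begin{lem}\label{l:mom}
Let $A,A'$ be matrices with $n$ columns, $W$ a symmetric matrix, $\Pi$ an
orthogonal projector and $u\in\R^n$. Then

$i)$ $\E\big(\|A\x\|^2\|A'\x\|^2\big)\leq\kappa\,\E\|A\x\|^2\,\E\|A'\x\|^2$;

$ii)$ $\E(\x^T\Pi W\Pi\x)^2\leq\kappa\|W\|^2\|\Pi\Sigma\Pi\|^2$;

$iii)$ $u^T\Sigma u\leq\kappa\,(\E|\langle\x,u\rangle|)^2$.

$iv)$ If $\bar Y$ is the mean of $r$ independent copies of $Y\geq0$ and
$\E Y^2\leq\beta(\E Y)^2<\infty$, then $\PP(\bar Y<\E Y/2)\leq e^{-r/(8\beta)}$.
\end{lem}

The map $A\mapsto\Pi_mA\Pi_m$ is an orthogonal projection, so that
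\begin{equation}\label{Rbar}
R_m=\bar R_m-\frac{\|\Pi_m\Sigma\Pi_m\|^2}{N},\qquad\text{where}\quad
\bar R_m=\|\Sigma-\Pi_m\Sigma\Pi_m\|^2+\frac{\E\|\Pi_m\x\|^4}{N}.
\end{equation}

\subsection{Model and estimation procedure}\label{s:proc}

Let $K$ be the smallest odd integer with $K\geq40\log_2M$, and put
\[
\eta=(K/N)^{1/4},\qquad b=\lceil\eta^{-3}\rceil,\qquad D=Kb .
\]
We shall always have $\eta\leq1/20$, hence $\eta N\leq D\leq2\eta N$. Split the
sample into a main part $\I_0$ of size $N_0=N-5D\geq N/2$, a part $\I_1$ made of
$D$ disjoint pairs, and three parts $\I_2,\I_3,\I_4$ of size $D$. Each of $\I_3$
and $\I_4$ is cut into $K$ blocks of size $b$.

\medskip\noindent\textbf{Step 1: a pilot space.}
Let $\widehat H_m$ be the average, over the pairs $(\x,\x')$ of $\I_1$, of
\[
h_m(\x,\x')=\langle\x,\Pi_m^\perp\x'\rangle^2+\frac1N\|\Pi_m\x\|^2\|\Pi_m\x'\|^2 .
\]
Let $m_0$ minimize $\widehat H_m$, and set
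$F=\operatorname{span}\{\Pi_{m_0}\x_i:i\in\I_2\}$.

\medskip\noindent\textbf{Step 2: enlarged models.}
With $S_0$ the sample covariance of $\I_0$, define
\[
\Gamma_m=\Pi_{V_m+F}\,S_0\,\Pi_{V_m+F},\qquad m\in\M .
\]
The matrix $\Pi_F\Gamma_m\Pi_F$ is the same for all $m$.

\medskip\noindent\textbf{Step 3: corrected block covariances.}
For $\ell=(m,m')\in\M^2$, let
$W_\ell=(\Gamma_m-\Gamma_{m'})/\|\Gamma_m-\Gamma_{m'}\|$, with $0/0=0$, and let
$U_\ell=\Pi_FW_\ell\Pi_F^\perp$. Give weight one to every $\ell$. For
$k=1,\dots,K$, let $\pi_k$ be the probability on $\M^2$ proportional to the
current weights, and set
\begin{gather*}
J_k=K\sum_\ell\pi_k(\ell)\,U_\ell^TU_\ell,\qquad L_k=J_k(I+J_k)^{-1},\\
y_k(\ell)=\frac1b\sum_{i\,\in\,\text{block $k$ of }\I_3}\|U_\ell(I-L_k)\x_i\|^2,
\qquad\bar y_k=\sum_\ell\pi_k(\ell)\,y_k(\ell).
\end{gather*}
Then double the weight of each $\ell$ such that $y_k(\ell)>40\,\bar y_k$, and go
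on to the next $k$. Finally, let $S_k$ be the sample covariance of block $k$ of
$\I_4$, let $\bar S=K^{-1}\sum_{k=1}^KS_k$, and put
\[
Z_k=S_k+\Pi_F(\bar S-S_k)L_k+L_k(\bar S-S_k)\Pi_F .
\]
In words, $Z_k$ uses all of $\I_4$ in the noisy directions found by $L_k$, and a
single block in the other directions.

\medskip\noindent\textbf{Step 4: aggregation.}
Define
\[
A_{mm'}=\med_{1\leq k\leq K}\big(\|\Gamma_m-Z_k\|^2-\|\Gamma_{m'}-Z_k\|^2\big)
+\tfrac12\|\Gamma_m-\Gamma_{m'}\|^2 .
\]
Let $\widehat\theta$ minimize, over the probability vectors $\theta$ on $\M$,
\begin{equation}\label{crit}
\Psi(\theta)=\max_{m'}\sum_m\theta_mA_{mm'}-\sum_{m,m'}\theta_m\theta_{m'}A_{mm'} .
\end{equation}
Our estimator is $\widetilde\Sigma=\sum_m\widehat\theta_m\Gamma_m$.

\begin{rem}
The matrix $\Gamma_m$ is the least squares estimator for the family made of the
functions of $m$ and of the curves $X_i$, $i\in\I_2$, smoothed in the model $m_0$.
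By \cite{BBLM}, it is the restriction to the design points of an explicit
covariance function on $T\times T$. The same is then true of the convex
combination $\widetilde\Sigma$. The procedure uses neither $\Phi$ nor $\kappa$ nor
$\gamma$, and \eqref{crit} is a convex program by \eqref{var} below.
\end{rem}

\section{Oracle inequality for covariance estimation}\label{s:oracle}

We first study the enlarged models, and then the final estimator.

\subsection{Least squares estimation in the enlarged models}

Adding $o(N)$ directions to a model is almost free, whatever these directions are.

\begin{prop}\label{p:enlarge}
Assume that $\kappa\eta\leq1/20$. For every fixed subspace $F$ of dimension at
most $D$ and every $m\in\M$,
\[
\E\|\Gamma_m-\Sigma\|^2\leq R_m+18\kappa\,\frac DN\,\bar R_m .
\]
\end{prop}

The noise that remains in the differences $\Gamma_m-\Gamma_{m'}$ will be measured
by
\[
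\Lambda(F)=\tr(\Pi_F\Sigma)\,\|\Sigma_F^\perp\|_{(K)}+K\|\Sigma_F^\perp\|^2,
\qquad\Sigma_F^\perp=\Pi_F^\perp\Sigma\Pi_F^\perp .
\]
For the pilot space, it is controlled by the risk of the best model.

\begin{prop}\label{p:pilot}
Assume that $\kappa\eta\leq1/20$. The space $F$ of Step 1 satisfies
$\E\Lambda(F)\leq C\eta D\bar R_m$ for every $m\in\M$.
\end{prop}

\subsection{Main result}

\begin{thm}\label{t:main}
Let $\M$ be any collection of $M\geq2$ models, and assume that
$\kappa\eta\leq1/20$. Then
\[
\E\|\widetilde\Sigma-\Sigma\|^2\leq\min_{m\in\M}
\Big\{R_m+C\kappa\Big(\frac{\log M}{N}\Big)^{1/4}\bar R_m\Big\},
\]
where $C$ is an absolute constant.
\end{thm}

The assumption holds when $N\geq C\kappa^4\log M$. The quantities $\bar R_m$ and
$R_m$ differ only by the centering in the variance term, and this gives
\eqref{new}.

\begin{cor}\label{c:main}
Under the same assumption, put $\varepsilon=C\kappa(\log M/N)^{1/4}$, with $C$ as
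in Theorem~\ref{t:main}. If $\gamma>0$, then
\[
\E\|\widetilde\Sigma-\Sigma\|^2\leq\big(1+(1+\gamma^{-1})\,\varepsilon\big)R_* .
\]
In all cases,
$\E\|\widetilde\Sigma-\Sigma\|^2\leq(1+2\varepsilon)R_*
+\varepsilon\,\lambda_{\max}(\Sigma)^2/N$.
\end{cor}

The next theorem concerns the size of the collection. The suprema are over the
nondegenerate centered Gaussian laws on $\R^n$, for which $\kappa=3$ and
$\gamma=2$.

\begin{thm}\label{t:lower}
There are absolute constants $c>0$ and $d_0$ such that the following holds, with
$n=d+1$.

$i)$ If $d_0\leq d\leq N$, there is a collection of $2^d$ models such that every
estimator $\widehat\Sigma$ satisfies
\[
\sup\frac{\E\|\widehat\Sigma-\Sigma\|^2}{R_*}\geq1+c\,\frac dN .
\]

$ii)$ If $1\leq d\leq c\sqrt N$, there is a collection of $2^d$ models such that
every data-driven rule $\widehat m$ with values in $\M$ satisfies
\[
\sup\frac{\E\|\widehat\Sigma_{\widehat m}-\Sigma\|^2}{R_*}
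\geq1+c\,\frac{\sqrt d}{N^{1/4}} .
\]
\end{thm}

Consider the laws with $\kappa\leq\kappa_0$ and $\gamma\geq\gamma_0$, where
$\kappa_0\geq3$ and $0<\gamma_0\leq2$, and the collections of at most $M_N$ models
in any dimension. By Corollary~\ref{c:main} and part $i)$, the worst-case ratio to
the oracle risk can be made at most $1+o(1)$ \emph{if and only if}
$\log M_N=o(N)$. By part $ii)$, the selection rules of \cite{BLL,LLC}, and all
other data-driven ones, fail as soon as $\log M_N$ is of order $\sqrt N$.

\begin{rem}
Theorem~\ref{t:main} uses only the fourth moments which make the risks $R_m$
finite. By Jensen's inequality it also bounds
$(\E\|\widetilde\Sigma-\Sigma\|^{2q})^{1/q}$ for $q<1$. The case $q>1$, treated in
\cite{BBLM} under higher moments, is not considered here.
\end{rem}

\begin{rem}
We have not determined the exact speed of convergence of the ratio. In the Gaussian
case, for $d_0\leq\log_2M\leq N/C$, the optimal excess lies between the orders
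$\log M/N$ and $(\log M/N)^{1/4}$. The numerical constants have not been
optimized.
\end{rem}

As an example, let $\M$ consist of all the subsets of at most $s$ functions in a
dictionary of size $p$, so that $M\leq(ep/s)^s$. If $s\log(ep/s)=o(N)$ and the
kurtosis bounds are fixed, $\widetilde\Sigma$ has at most $1+o(1)$ times the risk
of the best subset, whatever the dictionary. For subset selection in regression, a
factor $\log p$ is unavoidable \cite{FG}.

To see the size of the gain, take a Gaussian vector with $\Sigma=uu^T+N^{-2}I$,
$\|u\|=1$ and $n=N^3$, and assume that the line spanned by $u$ is one of the
models. Then $R_*\leq(3+o(1))/N$, and $\widetilde\Sigma$ satisfies the same bound
if $\log M=o(N)$. A remainder $\lambda_{\max}(\Sigma)^2\log M/N$ would lose a
factor $\log M$. The bounds of \cite{BBLM,BLL,LLC} are at least of order
$\tr(\Phi)/N\geq(\tr\Sigma)^2/N\geq N$.

\section{Aggregation in the matrix regression model}\label{s:agg}

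In this section $F$ is a fixed subspace, and $(\Gamma_m)_{m\in\M}$ are fixed
symmetric matrices such that $\Pi_F\Gamma_m\Pi_F$ does not depend on $m$. Steps 3
and 4 are applied to them, so that only $\I_3$ and $\I_4$ are random.

\subsection{Oracle inequality for a fixed family of matrices}

\begin{prop}\label{p:agg}
If $b\geq160\kappa$, then
\[
\E\Big\|\sum_m\widehat\theta_m\Gamma_m-\Sigma\Big\|^2
\leq\min_m\|\Gamma_m-\Sigma\|^2+C\kappa\,\frac{\Lambda(F)}{D}.
\]
\end{prop}

\subsection{Concentration bound for the corrected medians}

Proposition~\ref{p:agg} follows from a uniform bound on the pairwise comparisons.

\begin{prop}\label{p:conc}
Let $\rho=\max_{\ell\in\M^2}\big|\med_k\langle Z_k-\Sigma,W_\ell\rangle\big|$. If
$b\geq160\kappa$, then $\E\rho^2\leq C\kappa\Lambda(F)/D$.
\end{prop}

For the uncorrected matrices $S_k$, the usual median-of-means argument gives this
bound with $K\lambda_{\max}(\Sigma_F^\perp)$ in place of
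$\|\Sigma_F^\perp\|_{(K)}$. The correction is what allows us to use
$\|A\|_{(K)}\leq\sqrt K\|A\|$, and thus to go beyond $\log M=o(\sqrt N)$.

\section{Appendix}

\subsection{Proofs of the preliminary results}

\begin{proof}[Proof of Lemma~\ref{l:mom}]
By \eqref{kurt} and the Cauchy--Schwarz inequality,
\[
\E\big(\langle\x,u\rangle^2\langle\x,u'\rangle^2\big)
\leq\kappa\,(u^T\Sigma u)(u'^T\Sigma u').
\]
Summing over the rows of $A$ and $A'$ gives $i)$. If $W=\sum_j\omega_ju_ju_j^T$
with orthonormal $u_j$, the same inequality bounds the left side of $ii)$ by
$\kappa(\sum_j|\omega_j|\,u_j^T\Pi\Sigma\Pi u_j)^2$, and Cauchy--Schwarz
concludes. Part $iii)$ follows from H\"older's inequality
$(\E Y^2)^3\leq(\E|Y|)^2\,\E Y^4$. For $iv)$ we may assume that $\E Y=1$. Since
$e^{-z}\leq1-z+z^2/2$ for $z\geq0$, the probability is at most
$\exp(r(-t/2+\beta t^2/2))$ for all $t>0$. Take $t=1/(2\beta)$.
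\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:enlarge}]
For a subspace $V$ put
\[
B(V)=\|\Sigma\|^2-\|\Pi_V\Sigma\Pi_V\|^2,\quad
w(V)=(\E\|\Pi_V\x\|^4)^{1/2},\quad v(V)=w(V)^2-\|\Pi_V\Sigma\Pi_V\|^2 .
\]
Let $V=V_m$, $V'=V_m+F$ and $w=w(V)$. The risk of $\Gamma_m$ is
$B(V')+v(V')/N_0$. Let $U$ be the orthogonal complement of $V$ in $V'$, and let
$z=\|\Pi_U\Sigma\Pi_U\|$. Then
$\|\Pi_{V'}\Sigma\Pi_{V'}\|^2\geq\|\Pi_V\Sigma\Pi_V\|^2+z^2$, so
$B(V')\leq B(V)-z^2$. Since $\dim U\leq D$, we have
$\tr(\Pi_U\Sigma)\leq\sqrt Dz$. Minkowski's inequality and Lemma~\ref{l:mom}~$i)$
give $w(V')\leq w+\sqrt{\kappa D}\,z$, hence
\[
v(V')\leq v(V)+2w\sqrt{\kappa D}\,z+\kappa Dz^2 .
\]
As $2\kappa D\leq4\kappa\eta N\leq N_0$, it follows that
\[
B(V')+\frac{v(V')}{N_0}
\leq B(V)+\frac{v(V)}{N_0}+\frac{2w\sqrt{\kappa D}\,z}{N_0}-\frac{z^2}2
\leq B(V)+\frac{v(V)}{N_0}+\frac{2\kappa Dw^2}{N_0^2}.
\]
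Finally $N_0\geq N/2$, $v(V)/N_0\leq v(V)/N+10Dw^2/N^2$ and $w^2/N\leq\bar R_m$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:pilot}]
\emph{The pilot model.} Put $\tau_m=\tr(\Pi_m\Sigma)$ and
$\beta_m=\|\Pi_m^\perp\Sigma\Pi_m^\perp\|$. Then
\[
H_m:=\E h_m(\x,\x')=\beta_m^2+\tau_m^2/N\leq\bar R_m .
\]
By \eqref{kurt} and Lemma~\ref{l:mom}~$i)$,
\[
\E\langle\x,\Pi_m^\perp\x'\rangle^4
\leq\kappa\,\E\|\Sigma^{1/2}\Pi_m^\perp\x'\|^4\leq\kappa^2\beta_m^4,\qquad
\E\big(\|\Pi_m\x\|^4\|\Pi_m\x'\|^4\big)\leq\kappa^2\tau_m^4 .
\]
Hence $\E h_m^2\leq\kappa^2H_m^2$. Let $\Omega_0$ be the event that
$\widehat H_m\geq H_m/2$ for all $m$. We have
\[
\frac{D}{8\kappa^2}\geq50\eta^3N=50K^{3/4}N^{1/4}
\geq50\max(K,N^{1/4})\geq\log M+2\log N ,
\]
so Lemma~\ref{l:mom}~$iv)$ gives $\PP(\Omega_0^c)\leq N^{-2}$. On $\Omega_0$,
$H_{m_0}\leq2\widehat H_{m_0}\leq2\widehat H_m$ for every $m$. Therefore
\begin{equation}\label{pilotH}
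\E\big(H_{m_0}\mathbf 1_{\Omega_0}\big)\leq2\bar R_m .
\end{equation}

\emph{The span of the smoothed curves.} Condition on $\I_1$, and write
$\tau=\tau_{m_0}$ and $\beta=\beta_{m_0}$. Note that $F\subset V_{m_0}$. Let $s_0$
be the maximum of $u^T\Sigma u$ over the vectors $u\in V_{m_0}\cap F^\perp$ with
$\|u\|\leq1$. Such a vector is orthogonal to $\x_i$ for all $i\in\I_2$. By
Lemma~\ref{l:mom}~$iii)$, $s_0\leq\kappa Y^2$, where
\[
Y=\sup_{u\in V_{m_0},\,\|u\|\leq1}
\Big|\frac1D\sum_{i\in\I_2}|\langle\x_i,u\rangle|-\E|\langle\x,u\rangle|\Big| .
\]
Let $\epsilon_i$ be independent random signs. Symmetrization, and then contraction
for the function $|\cdot|$, each cost a factor $4$ in the second moment of such a
supremum \cite[Lemma 6.3 and Theorem 4.12]{LT}. Thus
\[
\E(Y^2\mid\I_1)\leq16\,\E\Big(\Big\|\frac1D\sum_{i\in\I_2}\epsilon_i\Pi_{m_0}\x_i
\Big\|^2\,\Big|\,\I_1\Big)=\frac{16\tau}D .
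\]

The nonzero eigenvalues of $\Sigma_F^\perp$ are those of
\[
\Sigma^{1/2}\Pi_F^\perp\Sigma^{1/2}
=\Sigma^{1/2}(\Pi_{m_0}-\Pi_F)\Sigma^{1/2}+\Sigma^{1/2}\Pi_{m_0}^\perp\Sigma^{1/2}.
\]
The first matrix on the right has largest eigenvalue $s_0$ and trace at most
$\tau$. The second has Frobenius norm $\beta$. Consequently
$\|\Sigma_F^\perp\|_{(K)}\leq Ks_0+\sqrt K\beta$ and
$\|\Sigma_F^\perp\|^2\leq2s_0\tau+2\beta^2$. Since $\tr(\Pi_F\Sigma)\leq\tau$, we
get $\Lambda(F)\leq3K\tau s_0+\sqrt K\tau\beta+2K\beta^2$. Using
$\tau^2\leq NH_{m_0}$ and $2\tau\beta\leq\sqrt NH_{m_0}$,
\[
\frac{\E(\Lambda(F)\mid\I_1)}{D}
\leq\Big(\frac{48\kappa KN}{D^2}+\frac{\sqrt{KN}}{2D}+\frac{2K}D\Big)H_{m_0}
\leq\Big(48\kappa\eta^2+\frac\eta2+2\eta^3\Big)H_{m_0}\leq3\eta H_{m_0}.
\]
On $\Omega_0^c$ we use instead the deterministic bound
$\Lambda(F)\leq(\sqrt{DK}+K)\|\Sigma\|^2\leq2DN\bar R_m$. With \eqref{pilotH},
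this gives $\E\Lambda(F)/D\leq(6\eta+2/N)\bar R_m\leq8\eta\bar R_m$.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Proposition~\ref{p:agg}]
Put $\Gamma_\theta=\sum_m\theta_m\Gamma_m$ and
$d_{mm'}=\|\Gamma_m-\Gamma_{m'}\|$. As $K$ is odd, the median term of $A_{mm'}$ is
antisymmetric in $(m,m')$. Hence, for any matrix $Z$,
\begin{equation}\label{var}
\sum_{m,m'}\theta_m\theta_{m'}A_{mm'}
=\frac12\sum_{m,m'}\theta_m\theta_{m'}d_{mm'}^2
=\sum_m\theta_m\|\Gamma_m-Z\|^2-\|\Gamma_\theta-Z\|^2 .
\end{equation}
Every finite symmetric two-player game has a symmetric mixed equilibrium
\cite[Theorem 2]{Nash}. Apply this to the game in which playing $m'$ against $m$
yields $A_{mm'}$. The equilibrium $\theta^*$ satisfies $\Psi(\theta^*)\leq0$, and
therefore $\Psi(\widehat\theta)\leq0$.

Expanding the squares, we have
\[
\|\Gamma_m-\Sigma\|^2-\|\Gamma_{m'}-\Sigma\|^2
=\|\Gamma_m-Z_k\|^2-\|\Gamma_{m'}-Z_k\|^2
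+2\langle Z_k-\Sigma,\Gamma_m-\Gamma_{m'}\rangle .
\]
Taking medians over $k$ gives
\[
\|\Gamma_m-\Sigma\|^2-\|\Gamma_{m'}-\Sigma\|^2
\leq A_{mm'}-\tfrac12d_{mm'}^2+2\rho\,d_{mm'}\leq A_{mm'}+2\rho^2 .
\]
Average over $m$ with the weights $\widehat\theta_m$, and use \eqref{var} with
$Z=\Sigma$. For every $m'$ we obtain
\[
\|\Gamma_{\widehat\theta}-\Sigma\|^2-\|\Gamma_{m'}-\Sigma\|^2
\leq\Psi(\widehat\theta)+2\rho^2\leq2\rho^2 .
\]
Proposition~\ref{p:conc} concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
We have $b\geq\eta^{-3}\geq(20\kappa)^3\geq160\kappa$. Apply
Proposition~\ref{p:agg} conditionally on $\I_0,\I_1,\I_2$. For every $m$,
\[
\E\|\widetilde\Sigma-\Sigma\|^2\leq\E\|\Gamma_m-\Sigma\|^2+C\kappa\,\E\Lambda(F)/D .
\]
The space $F$ is independent of $\I_0$ and has dimension at most $D\leq2\eta N$.
By Proposition~\ref{p:enlarge}, the first term is at most
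$R_m+36\kappa\eta\bar R_m$. By Proposition~\ref{p:pilot}, the second is at most
$C\kappa\eta\bar R_m$. Finally $K\leq42\log_2M$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:main}]
Let $a_1\geq a_2\geq\cdots$ be the eigenvalues of $\Pi_m\Sigma\Pi_m$ on $V_m$,
with orthonormal eigenvectors $u_j\in V_m$. Let
$v_m=\E\|\Pi_m(\x\x^T-\Sigma)\Pi_m\|^2$. Then $v_m/N\leq R_m$ and
$\bar R_m=R_m+\sum_ja_j^2/N$. Keeping the diagonal entries in the basis $(u_j)$
gives
\[
v_m\geq\sum_j\operatorname{Var}\big(\langle\x,u_j\rangle^2\big)\geq\gamma\sum_ja_j^2 ,
\]
so $\bar R_m\leq(1+\gamma^{-1})R_m$. Jensen's inequality also gives
$v_m\geq(\sum_ja_j)^2-\sum_ja_j^2\geq\sum_{j\geq2}a_j^2$, so
$\bar R_m\leq2R_m+\lambda_{\max}(\Sigma)^2/N$.
\end{proof}

\subsection{Proof of the concentration inequality}

\begin{proof}[Proof of Proposition~\ref{p:conc}]
Write $\Pi=\Pi_F$, $\tau=\tr(\Pi\Sigma)$ and $s=\|\Sigma_F^\perp\|_{(K)}/K$. Recall
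that $M^2\leq2^{K/20}$ and $K>40$. Since $\|U_\ell\|\leq1$ and
$U_\ell=U_\ell\Pi^\perp$, the matrices $L_k$ satisfy
\[
L_k=\Pi^\perp L_k\Pi^\perp,\qquad0\preceq L_k\preceq I,\qquad
\tr(L_k)\leq\tr(J_k)\leq K .
\]
By \eqref{kyfan},
\begin{equation}\label{trL}
\tr(\Sigma L_k^2)\leq\tr(\Sigma L_k)=\tr(\Sigma_F^\perp L_k)\leq Ks .
\end{equation}

\emph{The residual variances.} Let $\mathcal F_k$ be generated by the blocks of
$\I_3$ before the $k$-th one. Then $\pi_k$ and $L_k$ are
$\mathcal F_k$-measurable. Put
\[
\mu_k(\ell)=\E\big(y_k(\ell)\mid\mathcal F_k\big)
=\|U_\ell(I-L_k)\Sigma^{1/2}\|^2\leq\lambda_{\max}(\Sigma_F^\perp)\leq Ks .
\]
As $(I-L_k)J_k(I-L_k)=J_k(I+J_k)^{-2}\preceq L_k$, inequality \eqref{trL} gives
\[
\E(\bar y_k\mid\mathcal F_k)=K^{-1}\tr\big(\Sigma(I-L_k)J_k(I-L_k)\big)\leq s .
\]
So $\bar y=K^{-1}\sum_k\bar y_k$ has expectation at most $s$. We now count three
kinds of exceptional indices $k$.

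First, by Markov's inequality the weights doubled at step $k$ have $\pi_k$-mass at
most $1/40$. The final total weight is thus at most $M^2(41/40)^K$. For each
$\ell$, the number of indices $k$ with $y_k(\ell)>40\bar y_k$ is therefore at most
$K/20+K\log_2(41/40)<K/10$.

Second, fewer than $K/10$ indices satisfy $\bar y_k>10\bar y$.

Third, by Lemma~\ref{l:mom}~$i)$ and $iv)$,
\[
\PP\big(y_k(\ell)<\mu_k(\ell)/2\mid\mathcal F_k\big)\leq e^{-b/(8\kappa)}\leq e^{-20}.
\]
Let $\Omega$ be the event that, for each $\ell$, this occurs for fewer than $K/10$
indices. A union bound over $\ell$ and over the sets of $\lceil K/10\rceil$
indices, with successive conditioning, gives
$\PP(\Omega^c)\leq M^22^Ke^{-2K}\leq e^{-K}\leq1/K$.

Set $\mu^*=800\,\bar y+Ks\mathbf 1_{\Omega^c}$. This variable depends only on
$\I_3$, and we have proved that
\begin{equation}\label{mustar}
\E\mu^*\leq801s,\qquad
\#\{k:\mu_k(\ell)>\mu^*\}<3K/10\quad\text{for every }\ell .
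\end{equation}

\emph{The errors of the matrices $Z_k$.} Condition now on $\I_3$. Since
$\Pi W_\ell L_k=U_\ell L_k$,
\begin{equation}\label{split}
\langle Z_k-\Sigma,W_\ell\rangle
=2\langle\Pi(\bar S-\Sigma)L_k,W_\ell\rangle+e_k(\ell),\qquad
e_k(\ell)=\langle S_k-\Sigma,\,W_\ell-2U_\ell L_k\rangle .
\end{equation}
The first term is at most $2a_k$ in absolute value, where
$a_k=\|\Pi(\bar S-\Sigma)L_k\|$ does not depend on $\ell$. By
Lemma~\ref{l:mom}~$i)$ and \eqref{trL},
\[
\E(a_k^2\mid\I_3)\leq\frac1D\,\E\big(\|\Pi\x\|^2\|L_k\x\|^2\mid\I_3\big)
\leq\frac{\kappa\tau Ks}{D}=\frac{\kappa\tau s}{b}.
\]
Put $\bar a=K^{-1}\sum_ka_k^2$. Fewer than $K/10$ indices satisfy
$a_k^2>10\bar a$.

For each $\ell$, the variables $e_1(\ell),\dots,e_K(\ell)$ are conditionally
independent and centered. Because $\Pi W_\ell\Pi=0$,
\[
\x^T(W_\ell-2U_\ell L_k)\x
=2\langle\Pi\x,U_\ell(I-L_k)\x\rangle+\x^T\Pi^\perp W_\ell\Pi^\perp\x .
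\]
Lemma~\ref{l:mom}~$i)$ and $ii)$ then give
\[
\E\big(e_k(\ell)^2\mid\I_3\big)\leq\nu_k(\ell)^2
:=\frac\kappa b\big(8\tau\mu_k(\ell)+2\|\Sigma_F^\perp\|^2\big).
\]
Let $\xi$ be the maximum over $\ell$ of the $\lceil K/10\rceil$-th largest of the
numbers $|e_k(\ell)|/\nu_k(\ell)$, $1\leq k\leq K$, with $0/0=0$. For $u\geq40$,
Chebyshev's inequality and a union bound yield
\[
\PP(\xi>u\mid\I_3)\leq M^22^Ku^{-K/5}\leq(2^{21/4}/u)^{K/5}\leq(40/u)^8 .
\]
Hence $\E(\xi^2\mid\I_3)\leq C$. For each $\ell$, fewer than $K/10$ indices
satisfy $|e_k(\ell)|>\xi\nu_k(\ell)$.

\emph{Conclusion.} Fix $\ell$. By \eqref{mustar} and the last two counts, more
than $K/2$ indices satisfy simultaneously $\mu_k(\ell)\leq\mu^*$,
$a_k^2\leq10\bar a$ and $|e_k(\ell)|\leq\xi\nu_k(\ell)$. For these indices,
\eqref{split} gives
\[
\langle Z_k-\Sigma,W_\ell\rangle^2
\leq80\,\bar a+\frac{2\kappa\xi^2}{b}\big(8\tau\mu^*+2\|\Sigma_F^\perp\|^2\big).
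\]
The square of the median obeys the same bound. The right side does not depend on
$\ell$, so it bounds $\rho^2$. Taking the expectation over $\I_4$ and then over
$\I_3$, we obtain
$\E\rho^2\leq C\kappa(\tau s+\|\Sigma_F^\perp\|^2)/b=C\kappa\Lambda(F)/D$.
\end{proof}

\subsection{Proof of the lower bounds}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Index the coordinates by $0,\dots,d$. Let $e_0$ be the first basis vector and let
$Q=I-e_0e_0^T$. Given $\alpha\in(0,1]$, put $\delta^2=\alpha/(8N)$. For
$\omega\in\{-1,1\}^d$ and $a\in[1,2]$, consider the centered Gaussian law with
\[
\Sigma=a\,u_\omega u_\omega^T+\alpha Q,\qquad u_\omega=(1,\delta\omega^T)^T .
\]
The coordinate $\zeta$ of index $0$ has law $N(0,a)$. Given $\zeta$, the other
coordinates have law $N(\zeta\delta\omega,\alpha I_d)$. If one sign $\omega_j$ is
changed, the Kullback--Leibler divergence between the laws of the sample is
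$2Na\delta^2/\alpha\leq1/2$. Their total variation distance is then at most $1/2$,
by Pinsker's inequality. Let $\omega$ be uniform. As in Assouad's lemma
\cite[Chapter 2]{Tsy}, for each $a$ every estimator $\widehat\omega_j$ satisfies
\begin{equation}\label{assouad}
\PP(\widehat\omega_j\neq\omega_j)\geq1/4 .
\end{equation}
In both parts, expectations include the prior on the parameters. Any subspace is a
model, for suitable basis functions.

\medskip
$i)$ Take $\alpha=1/(64N)$, and take as models the lines spanned by the
$u_\omega$. For the line of the true $\omega$, the squared bias is at most
$\|\alpha Q\|^2=d\alpha^2$. The variance term is $2\lambda^2/N$, where
$\lambda=u_\omega^T\Sigma u_\omega/\|u_\omega\|^2\leq a(1+2d\delta^2)$. Since
$d\leq N$,
\[
R_*\leq a^2r,\qquad r=\frac2N\Big(1+\frac1N+\frac{d}{8192N}\Big).
\]
Give $a$, independently of $\omega$, a fixed smooth density $\varpi$ on $[1,2]$
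which vanishes at the endpoints and has
$j_0=\int a^2\varpi'^2/\varpi<\infty$. We use the argument of van Trees
\cite{GL}. Let $p_a$ be the density of the sample for given $\omega$, and let
$\dot l=\partial_a\log(p_a\varpi)$. We may assume that $\widehat\Sigma$ has finite
Bayes risk. Integration by parts gives $\E((\widehat\Sigma_{00}-a)\dot l)=1$.
Since $a\,\partial_a\log p_a=\frac12\sum_i(\zeta_i^2/a-1)$, we have
$\E(a\dot l)^2=N/2+j_0$. By Cauchy--Schwarz,
\[
\E\frac{(\widehat\Sigma_{00}-a)^2}{a^2}\geq\frac{2}{N+2j_0}.
\]
For $j\geq1$ we have $\Sigma_{0j}=a\delta\omega_j$. Applying \eqref{assouad} to
the sign of $\widehat\Sigma_{0j}$ gives
$\E((\widehat\Sigma_{0j}-\Sigma_{0j})^2/a^2)\geq\delta^2/4$. Therefore
\[
\E\frac{\|\widehat\Sigma-\Sigma\|^2}{a^2}
\geq\frac2N\Big(1-\frac{2j_0}N+\frac{d}{4096N}\Big).
\]
If $d_0$ is large enough, the right side is at least $(1+cd/N)r$ for
$d_0\leq d\leq N$. This proves $i)$.

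\medskip
$ii)$ Take $a=1$ and $\alpha=N^{-1/2}$. Put $\epsilon=\sqrt{d\alpha}=\sqrt d/N^{1/4}$,
which we may assume smaller than any given absolute constant. Then
$\alpha\leq\epsilon^2$ and $h:=\delta\sqrt d=\epsilon\alpha/\sqrt8$. Take as
models the hyperplanes orthogonal to the unit vectors
\[
v_{\omega'}=\big(-\alpha,\ \sqrt{(1-\alpha^2)/d}\;\omega'^T\big)^T,
\qquad\omega'\in\{-1,1\}^d .
\]
For a symmetric matrix $A$, a unit vector $v$ and $\Pi=I-vv^T$,
\begin{equation}\label{hyper}
\|A-\Pi A\Pi\|^2=\|A\|^2-\|\Pi A\Pi\|^2=2\|Av\|^2-(v^TAv)^2 .
\end{equation}
Let $\Delta$ be the Hamming distance between $\omega$ and $\omega'$, and let
\[
t=\langle u_\omega,v_{\omega'}\rangle=-\alpha+h\sqrt{1-\alpha^2}\,(1-2\Delta/d)
\in[-3\alpha/2,-\alpha/2].
\]
We have $\Sigma v_{\omega'}=tu_\omega+\alpha Qv_{\omega'}$ and
$\langle u_\omega,Qv_{\omega'}\rangle=t+\alpha$. By \eqref{hyper}, the squared
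bias $B_{\omega'}$ of the model $\omega'$ equals
\[
\phi(t)=2t^2(1+h^2)+4\alpha t(t+\alpha)+2\alpha^2(1-\alpha^2)
-\big(t^2+\alpha(1-\alpha^2)\big)^2 .
\]
On the above interval, $\phi(t)=O(\alpha^2)$ and
$\phi'(t)=4t+O(\alpha^2)\leq-\alpha$. Hence
$B_{\omega'}-B_\omega\geq\alpha h\Delta/d$. By \eqref{assouad},
\[
\E(B_{\widehat m}-B_\omega)\geq\frac{\alpha h}4\geq\frac{\epsilon}{12N}.
\]

Put $\Xi=S-\Sigma$. By Pythagoras' theorem and \eqref{hyper},
\[
\|\widehat\Sigma_{\widehat m}-\Sigma\|^2
\geq B_{\widehat m}+\|\Xi\|^2-2\|\Xi v_{\widehat m}\|^2,\qquad
\|\Xi v_{\widehat m}\|^2\leq2\alpha^2\|\Xi e_0\|^2+2\|\Xi Q\|^2 .
\]
Lemma~\ref{l:mom}~$i)$ gives $\E\|\Xi A\|^2\leq3\tr(\Sigma)\tr(A^T\Sigma A)/N$ for
any fixed $A$. Here $\tr(\Sigma)\leq2$ and
$\tr(Q\Sigma Q)=h^2+\epsilon^2\leq2\epsilon^2$. It follows that
$\E\|\Xi v_{\widehat m}\|^2\leq36\epsilon^2/N$ and $\E\|\Xi\|^2\leq12/N$.

By symmetry, $r=B_\omega+\tr(\Phi)/N$ does not depend on $\omega$, and
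$R_*\leq r\leq C/N$. For $\epsilon$ small enough we conclude that
\[
\E\|\widehat\Sigma_{\widehat m}-\Sigma\|^2
\geq r+\frac{\epsilon}{12N}-\frac{72\epsilon^2}{N}\geq(1+c\epsilon)\,r .
\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{Baraud} Y. Baraud. Model selection for regression on a fixed design.
\emph{Probab. Theory Related Fields}, 117:467--493, 2000.

\bibitem{BM} D. Bartl and S. Mendelson. Uniform mean estimation via generic
chaining. arXiv:2502.15116, 2025.

\bibitem{Bellec} P. C. Bellec. Optimal bounds for aggregation of affine
estimators. \emph{Ann. Statist.}, 46:30--59, 2018.

\bibitem{BBLM} J. Bigot, R. Biscay, J.-M. Loubes and L. Mu\~niz-Alvarez.
Nonparametric estimation of covariance functions by model selection.
\emph{Electron. J. Stat.}, 4:822--855, 2010. Preprint arXiv:0909.5168, 2009.

\bibitem{BLL} R. Biscay, H. Lescornel and J.-M. Loubes. Adaptive covariance
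estimation with model selection. arXiv:1203.0107, 2012.

\bibitem{Clarkson} K. L. Clarkson. Las Vegas algorithms for linear and integer
programming when the dimension is small. \emph{J. ACM}, 42:488--499, 1995.

\bibitem{DRZ} D. Dai, P. Rigollet and T. Zhang. Deviation optimal learning using
greedy $Q$-aggregation. \emph{Ann. Statist.}, 40:1878--1905, 2012.

\bibitem{FG} D. P. Foster and E. I. George. The risk inflation criterion for
multiple regression. \emph{Ann. Statist.}, 22:1947--1975, 1994.

\bibitem{GL} R. D. Gill and B. Y. Levit. Applications of the van Trees inequality:
a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1:59--79, 1995.

\bibitem{KLT} V. Koltchinskii, K. Lounici and A. B. Tsybakov. Estimation of
low-rank covariance function. arXiv:1504.03009, 2015.

\bibitem{KM} V. Koltchinskii and S. Mendelson. Bounding the smallest singular
value of a random matrix without concentration. \emph{Int. Math. Res. Not.},
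2015(23):12991--13008, 2015.

\bibitem{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}.
Springer, 1991.

\bibitem{LLC} H. Lescornel, J.-M. Loubes and C. Chabriac. Unbiased risk estimation
method for covariance estimation. \emph{ESAIM Probab. Stat.}, 18:251--264, 2014.

\bibitem{LB} G. Leung and A. R. Barron. Information theory and mixing
least-squares regressions. \emph{IEEE Trans. Inform. Theory}, 52:3396--3410, 2006.

\bibitem{LM} G. Lugosi and S. Mendelson. Mean estimation and regression under
heavy-tailed distributions: a survey. \emph{Found. Comput. Math.},
19:1145--1190, 2019.

\bibitem{Nash} J. Nash. Non-cooperative games. \emph{Ann. of Math.}, 54:286--295,
1951.

\bibitem{RS} J. O. Ramsay and B. W. Silverman. \emph{Functional Data Analysis}.
Springer, second edition, 2005.

\bibitem{Tsy} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}.
Springer, 2009.

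\end{thebibliography}
\end{document}
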